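# All attainable high probability bounds in the loss-bandit game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multi-armed bandit problem with $N$ actions and ask which bounds of the form "loss of the algorithm $\le\rho\cdot$ loss of an action $+\,\tau\ln(1/\delta)$" one algorithm can satisfy together, up to a sublinear remainder. We give an explicit necessary and sufficient condition. Every attainable family of bounds is attained by a version of the algorithm GREEN in which the threshold is replaced by a curve, against adaptive environments and without knowing the range of the losses. We also find the minimax tail of the algorithm's loss. If the best action has loss at most $L$, its exponent is exactly that of $N$ times a binomial variable with parameters $L$ and $1/N$.

## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem an algorithm repeatedly picks one of $N$ actions and sees the loss of that action alone. A good algorithm must randomize, so its cumulative loss $\widehat L_n$ after $n$ rounds is a random variable. One wants it to be close to the loss $L_n^*$ of the best action with probability at least $1-\delta$.

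Auer *et al.* [3] obtained regret of order $\sqrt{nN\ln(N/\delta)}$, and this order is optimal [5, 8]. The algorithm GREEN of Allenberg *et al.* [1] rounds all probabilities below a threshold $\gamma$ to zero. Auer and Ottucsák [4] combined this rounding with shifted estimates to get a high probability bound without converting losses to gains. One of their motivations was the case of an unknown range, although their theorem assumes losses in $[0,1]$. Lykouris *et al.* [13] combined the rounding with implicit exploration [9, 14] and proved
$$(1-\varepsilon)\widehat L_n\le L_n^*+O\!\left(\frac{N\ln(N/\delta)}{\varepsilon}\right),$$
see also Lee *et al.* [12]. Zhang [16] obtained the optimal order $\sqrt{NL_n^*}+N$ for the pseudo-regret. Chen and Zhang [6] gave high probability bounds in terms of $n$ for an unknown range.

The threshold of GREEN is one of many possible rounding rules. We ask what the shape of the rule controls, and whether any algorithm can do something that no rounding rule can.

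We show that the rule encodes a family of bounds
$$\widehat L_n\le\rho L_{i,n}+\tau\ln(1/\delta)+o(n),$$
where $L_{i,n}$ is the loss of action $i$, and that rounding rules attain every family that is attainable at all (Theorems 1 and 2). The characterization loses no constant factor in $\rho$ or $\tau$. In particular we obtain the following.

- A single bound is attainable against all actions if and only if $\rho\ge\tau\ln\bigl(1+(e^{N/\tau}-1)/N\bigr)$. No algorithm attains two points of this frontier.
- An algorithm can have ratio $\rho$ in expectation and ratio $C\ge\rho$ with probability one if and only if $1/\rho+(N-1)/C\le1$. The threshold of GREEN is an optimal rule for this task.
- For $1<c<N$, the minimax probability that $\widehat L_n\ge cL$ while $L_n^*\le L$ is $\exp(-L\,d(c/N,1/N)+o(L))$, where $d$ is the binary relative entropy (Theorem 3).

Trade-offs between expected regret and its tail [8, 15], and between the regrets against different actions [11], were known at the level of rates or up to constant factors. To our knowledge, none of the exact statements above was known.

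## 2 The model

There are $N\ge2$ actions. In round $t=1,2,\dots$,

1. the environment fixes losses $\ell_{i,t}\ge0$, $i=1,\dots,N$, which may be random and may depend on the past,
2. the algorithm draws an action $I_t$,
3. the algorithm suffers and observes $\ell_{I_t,t}$.

We write
$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t},\qquad L_n^*=\min_iL_{i,n},\qquad M_n=\max_{t\le n}\ell_{I_t,t},$$
with $M_0=0$, and $d(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. An environment is called *Bernoulli* if all losses are independent and $\ell_{i,t}\in\{0,1\}$ has a mean $\mu_i$ that does not depend on $t$.

A *bound* is a pair $(\rho,\tau)$ with $0<\rho<\infty$ and $0\le\tau\le\infty$. An algorithm, which may depend on $n$, *meets* $(\rho,\tau)$ *against action* $i$ if for every Bernoulli environment there are numbers $r_n=o(n)$ such that
$$\mathbb P\left(\widehat L_n>\rho L_{i,n}+\tau\ln(1/\delta)+r_n\right)\le\delta\qquad\text{for all }n\text{ and all }0<\delta<1 .$$
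For $\tau=0$ this is a guarantee with probability one. For $\tau=\infty$ we require instead $\mathbb E\widehat L_n\le\rho\,\mathbb EL_{i,n}+r_n$.

This requirement is deliberately weak, since it is the hypothesis of our lower bound. The upper bound will hold in all environments, with an explicit remainder.

## 3 The algorithm

In this section we define the algorithm GREEN.CURVE and bound its loss. To every bound we assign a *price* $g_{\rho,\tau}$. It satisfies $g_{\rho,\tau}(0)=0$, and for $0<q\le1$,
$$g_{\rho,\tau}(q)=\begin{cases}1/\rho&\text{if }\tau=0,\\[4pt] \dfrac1{\tau\ln\left(1+\frac{e^{\rho/\tau}-1}{q}\right)}&\text{if }0<\tau<\infty,\\[10pt] q/\rho&\text{if }\tau=\infty.\end{cases}$$
To interpret it, suppose that an action with loss 1 is chosen with probability $q$. Let its estimated loss $\ell'$ be $1/p$ if it is chosen and $0$ otherwise. Then $g_{\rho,\tau}(q)$ is the smallest $p$ for which $\tau\ln\mathbb Ee^{\ell'/\tau}\le\rho$.

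Let $\mathcal B_i$ be a set of bounds, possibly infinite, that we wish to meet against action $i$. Put $g_i=\sup_{(\rho,\tau)\in\mathcal B_i}g_{\rho,\tau}$. Our condition is
$$\sum_{i=1}^Ng_i(q_i)\le1\qquad\text{for every probability vector }q. \tag{1}$$
We assume that the sets are nonempty. An action with no requirement has $g_i=0$, and it can be left out of the game without affecting (1).

The *rounding curve* of action $i$ is
$$f_i(p)=\max\{q\in[0,1]:g_i(q)\le p\}.$$
The set on the right is an intersection of closed intervals starting at 0, so it equals $[0,f_i(p)]$. Note that $f_i(0)=0$. For a single bound with $0<\tau<\infty$,
$$f_i(p)=\min\left\{1,\ \frac{e^{\rho/\tau}-1}{e^{1/(\tau p)}-1}\right\},$$
which is a soft threshold at $p\approx1/\tau$.

The algorithm is shown in Figure 1. It samples from the rounded probabilities $\tilde p_{i,t}$, but its estimates divide by the unrounded $p_{i,t}$.

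Several ingredients come from earlier work. The weights are those of Audibert and Bubeck [2], who also used a logarithmic correction of the estimates. A truncation of the form $v_{i,t}$, with a learning rate tuned by the observed loss, is used by Zhang [16]. Clipping at the largest loss seen so far follows Cutkosky [7], see also [6]. Changing the denominator of the estimate to control an exponential moment is the idea of implicit exploration [9, 14]. The new ingredient is the curve $f_i$.

---

**Algorithm GREEN.CURVE**

Input: sets $\mathcal B_1,\dots,\mathcal B_N$ satisfying (1). Start from $L'_{i,0}=0$ for all $i$.

In round $t=1,2,\dots$

(a) If $M_{t-1}=0$, put $p_{i,t}=1/N$ and go to (c). Otherwise put $\eta_t=(M_{t-1}\widehat L_{t-1})^{-1/2}$ and
$$w_{i,t}=\frac1{\eta_t^2(L'_{i,t-1}-u_t)^2},$$
where $u_t<\min_iL'_{i,t-1}$ is chosen so that $\sum_iw_{i,t}=1$.

(b) With $\kappa_t=\eta_tM_{t-1}$, put
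$$v_{i,t}=\max\left\{0,\ (1+\kappa_t\sqrt N)w_{i,t}-\kappa_t\sqrt{w_{i,t}}\right\},\qquad p_{i,t}=\frac{v_{i,t}}{\sum_jv_{j,t}}.$$

(c) Draw $I_t$ from the rounded probabilities
$$\tilde p_{i,t}=c_tf_i(p_{i,t}),\qquad c_t=1\Big/\sum_jf_j(p_{j,t}).$$

(d) Put $L'_{i,t}=L'_{i,t-1}+\ell'_{i,t}$, where
$$\ell'_{i,t}=\begin{cases}\min\{\ell_{i,t},M_{t-1}\}/p_{i,t}&\text{if }I_t=i,\\0&\text{otherwise.}\end{cases}$$

*Figure 1: Algorithm GREEN.CURVE*

---

**Theorem 1** *Assume (1), let $(\rho,\tau)\in\mathcal B_i$, and put $D_n=4\sqrt{NM_n\widehat L_n}$. In every environment GREEN.CURVE has the following properties.*

*(i) If $0<\tau<\infty$ and the losses of action $i$ are at most $B$, then for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\widehat L_n\le\rho L_{i,n}+\tau B\ln(1/\delta)+D_n\qquad\text{for all }n.$$

*(ii) If $\tau=0$, then with probability one $\widehat L_n\le\rho L_{i,n}+D_n$ for all $n$.*

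*(iii) If $\tau=\infty$, then $\mathbb E\widehat L_n\le\rho\,\mathbb EL_{i,n}+\mathbb ED_n$ for all $n$.*

*In particular, the algorithm meets every bound of $\mathcal B_i$ against action $i$, with $r_n=4\sqrt{Nn}$.*

The algorithm knows neither $B$ nor $n$. The proof rests on two lemmas, which are proved in the Appendix. The first one is deterministic.

**Lemma 1** *If $p_{I_t,t}>0$ in every round, then $\widehat L_n\le L'_{i,n}+D_n$ for all $i$ and $n$.*

**Lemma 2** *Let $0<\tau<\infty$. If $\ell_{i,t}\le B$ and $g_{\rho,\tau}(\tilde p_{i,t})\le p_{i,t}$ in every round, then*
$$\mathbb P\left(\exists n:\ L'_{i,n}>\rho L_{i,n}+\tau B\ln(1/\delta)\right)\le\delta.$$

**Proof of Theorem 1.** First we show that $\sum_jf_j(p_j)\ge1$ for every probability vector $p$. Otherwise there is a probability vector $q$ with $q_j>f_j(p_j)$ for all $j$. Then $g_j(q_j)>p_j$ for all $j$, and summing contradicts (1).

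Hence $c_t$ is well defined and $c_t\le1$. It follows that $\tilde p_{i,t}\le f_i(p_{i,t})$, that is,
$$g_{\rho,\tau}(\tilde p_{i,t})\le p_{i,t}\qquad\text{for all }i,\ t\text{ and }(\rho,\tau)\in\mathcal B_i. \tag{2}$$
In particular an action with $p_{i,t}=0$ is never drawn, so Lemma 1 applies.

Part (i) follows from Lemmas 1 and 2. If $\tau=0$, then (2) gives $p_{i,t}\ge1/\rho$ whenever $\tilde p_{i,t}>0$, so $\ell'_{i,t}\le\rho\ell_{i,t}$. If $\tau=\infty$, then (2) gives $\tilde p_{i,t}\le\rho p_{i,t}$, so $\mathbb E\ell'_{i,t}\le\rho\,\mathbb E\ell_{i,t}$. Together with Lemma 1 these prove (ii) and (iii). For losses in $[0,1]$ we have $D_n\le4\sqrt{Nn}$. $\square$

## 4 The lower bound

In this section we show that no algorithm can go beyond condition (1).

**Theorem 2** *If an algorithm meets every bound of $\mathcal B_i$ against action $i$, for $i=1,\dots,N$, then (1) holds.*

Thus, given any algorithm, we may take for $\mathcal B_i$ all the bounds that it meets against action $i$ in Bernoulli environments. By Theorem 1, a single instance of GREEN.CURVE satisfies all of them against adaptive environments.

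For $\tau>0$ and $q>0$ we have $g_{\rho,\tau}(q)=q/\psi_{\rho,\tau}(q)$, where
$$\psi_{\rho,\tau}(q)=\tau q\ln\left(1+\frac{e^{\rho/\tau}-1}q\right)\quad(\tau<\infty),\qquad\psi_{\rho,\infty}(q)=\rho.$$
We extend these functions to $q=0$ by continuity. They are concave, since $qh(1/q)$ is concave for every concave $h$.

The next lemma describes the frequencies $q_i$ with which an algorithm must play the actions when their mean losses are small and proportional to $x_i$.

**Lemma 3** *Suppose that an algorithm meets $(\rho_i,\tau_i)$ against action $i$ for each $i$, where $\tau_i>0$, and put $\psi_i=\psi_{\rho_i,\tau_i}$. Then for all $x_1,\dots,x_N>0$ there is a probability vector $q$ such that*
$$\sum_{j=1}^Nq_jx_j\le x_i\psi_i(q_i)\qquad\text{for all }i.$$

**Proof of Theorem 2.** Suppose that (1) fails at some probability vector. We can select one bound $(\rho_i,\tau_i)$ from each $\mathcal B_i$ so that the sum of their prices at this vector still exceeds 1. An algorithm that meets $(\rho,0)$ also meets $(\rho,\tau)$ for $\tau>0$, and $g_{\rho,\tau}\to g_{\rho,0}$ pointwise as $\tau\downarrow0$. So we may assume that $g_i=g_{\rho_i,\tau_i}$ with $\tau_i>0$. These functions are continuous on $[0,1]$ and have a positive derivative on $(0,1]$.

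Let $\pi$ be a probability vector maximizing $\sum_ig_i(\pi_i)$, let $G>1$ be the maximum, and let $J=\{i:\pi_i>0\}$. By maximality the derivatives $g_i'(\pi_i)$, $i\in J$, have a common value $\nu>0$. Put
$$x_i=\frac1{\psi_i(\pi_i)}\quad(i\in J),\qquad x_i=\nu\quad(i\notin J).$$
Then $\sum_i\pi_ix_i=G$. Differentiating $g_i(q)=q/\psi_i(q)$ gives
$$\pi_ix_i^2\psi_i'(\pi_i)=x_i-\nu\qquad(i\in J). \tag{3}$$

Take $q$ from Lemma 3 and put $Z=\sum_jq_jx_j>0$. Multiply the $i$-th inequality of the lemma by $\pi_ix_i$ and sum over $J$. By the concavity of $\psi_i$ and (3),
$$\begin{aligned}GZ&\le\sum_{i\in J}\pi_ix_i^2\psi_i(q_i)\le\sum_{i\in J}\pi_ix_i^2\Bigl(\psi_i(\pi_i)+\psi_i'(\pi_i)(q_i-\pi_i)\Bigr)\\&=G+\sum_{i=1}^N(x_i-\nu)(q_i-\pi_i)=G+Z-G=Z,\end{aligned}$$
where we used that $x_i-\nu=0$ outside $J$. This contradicts $G>1$. $\square$

## 5 The optimal bounds

Now let the same bounds be required against all actions. We call a set of bounds *attainable* if one algorithm meets all of them against every action. Let $\xi$ be equal to $N$ with probability $1/N$ and to 0 otherwise, and define
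$$\rho^*(\tau)=\tau\ln\mathbb Ee^{\xi/\tau}=\tau\ln\left(1+\frac{e^{N/\tau}-1}N\right),\qquad0<\tau<\infty.$$

**Corollary 1**

*(i) For $0<\tau<\infty$, the bound $(\rho,\tau)$ is attainable if and only if $\rho\ge\rho^*(\tau)$.*

*(ii) For $0<\tau_1<\tau_2<\infty$, the bounds $(\rho^*(\tau_1),\tau_1)$ and $(\rho^*(\tau_2),\tau_2)$ are not attainable together.*

*(iii) For $\rho\le C$, the bounds $(\rho,\infty)$ and $(C,0)$ are attainable together if and only if*
$$\frac1\rho+\frac{N-1}C\le1.$$

**Proof.** By Theorems 1 and 2 we only have to evaluate (1).

(i) Put $\beta=e^{\rho/\tau}-1$ and $\lambda(q)=\ln(1+\beta/q)$, so that $g_{\rho,\tau}=1/(\tau\lambda)$. We have
$$\lambda'(q)=-\frac\beta{q(q+\beta)},\qquad\lambda''(q)=\frac{\beta(2q+\beta)}{q^2(q+\beta)^2}.$$
The inequality $\ln(1+s)\ge2s/(2+s)$ with $s=\beta/q$ gives $\lambda\lambda''\ge2(\lambda')^2$, so $g_{\rho,\tau}$ is concave. Therefore (1) is equivalent to $g_{\rho,\tau}(1/N)\le1/N$, which is equivalent to $\rho\ge\rho^*(\tau)$.

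(ii) For $\rho=\rho^*(\tau)$, the price at $1/N$ has value $1/N$ and derivative $(\tau/N)(1-e^{-N/\tau})$. This derivative is strictly increasing in $\tau$. Take $q=(1/N+s,\,1/N-s,\,1/N,\dots,1/N)$, and use $\tau_2$ in the first coordinate and $\tau_1$ in the others. The sum of the prices exceeds 1 for small $s>0$.

(iii) The sum in (1) is at most $\sum_i\max\{q_i/\rho,1/C\}$, with equality when all $q_i>0$. This function is convex and continuous, and its value at every vertex of the simplex is $1/\rho+(N-1)/C$. So this value is the supremum of the sum in (1). $\square$

In case (iii) the curve is $f(p)=0$ for $p<1/C$ and $f(p)=\min\{1,\rho p\}$ otherwise. Apart from the cap at 1, this is the rule of GREEN with $\gamma=1/C$. The original rule $\tilde p_{i,t}=c_tp_{i,t}\mathbb I_{\{p_{i,t}\ge\gamma\}}$ can also be used in step (c). Indeed, it has $c_t\le1/(1-(N-1)\gamma)\le\rho$, so it satisfies (2), and the proof of Theorem 1 needs nothing else. Hence the threshold rules trace out the whole frontier between the expected ratio and the sure ratio.

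The variable $\xi-1$ has mean 0 and variance $N-1$, and is at most $N-1$. Bernstein's bound on its moment generating function gives
$$\rho^*(\tau)\le1+\frac{N-1}{2\left(\tau-(N-1)/3\right)}\qquad\text{for }\tau>(N-1)/3.$$
So for any $\varepsilon>0$, Theorem 1 and the union bound give an algorithm with the following property. If the losses lie in an unknown interval $[0,B]$, then with probability at least $1-\delta$, for all $n$,
$$\widehat L_n\le(1+\varepsilon)L_n^*+(N-1)\left(\frac1{2\varepsilon}+\frac13\right)B\ln\frac N\delta+4\sqrt{NB\widehat L_n}.$$
Since $\rho^*(\tau)=1+(N-1)/(2\tau)+O(\tau^{-2})$, the coefficient $(N-1)/(2\varepsilon)$ is optimal as $\varepsilon\to0$. We do not claim that the constant 4 in the remainder is optimal.

Finally, we let the algorithm concentrate on a single level of loss, with no obligation at other levels. For losses in $[0,1]$ define
$$V(L,m)=\sup_n\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\mathbb P\left(\widehat L_n\ge m,\ L_n^*\le L\right).$$
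Here the algorithm knows $n$, $m$ and the integer $L$.

**Theorem 3** *For every $N\ge2$ and $1<c<N$,*
$$\lim_{L\to\infty}-\frac1L\ln V(L,cL)=d\left(\frac cN,\frac1N\right).$$
*The limit is the same if the environment is restricted to loss sequences fixed in advance.*

The lower bound on $V$ comes from the following lemma.

**Lemma 4** *Let $s$ be a positive integer and $\Delta=2\sqrt{Ns}$, and assume $\Delta\le s\le L-\Delta$. Then, even for fixed loss sequences,*
$$V\bigl(L,N(s-\Delta)\bigr)\ge\frac1{2N}\min_{|j-s|\le\Delta}\binom Lj\left(\frac1N\right)^j\left(1-\frac1N\right)^{L-j}.$$

**Proof of Theorem 3.** Put $c'=c-4\sqrt{Nc/L}$, and let $L$ be so large that $c'>1$. Then $cL>4N$, and $m-4\sqrt{Nm}$ is increasing for $m\ge4N$. So $\widehat L_n\ge cL$ implies $\widehat L_n-D_n\ge c'L$. Run GREEN.CURVE with the bound $(\rho^*(\tau),\tau)$ for all actions. Theorem 1 and the union bound give
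$$V(L,cL)\le N\inf_{\tau>0}\exp\left(-L\left(\frac{c'}\tau-\ln\mathbb Ee^{\xi/\tau}\right)\right)=Ne^{-L\,d(c'/N,\,1/N)},$$
and $c'\to c$ as $L\to\infty$.

For the other direction let $s$ be the smallest positive integer with $N(s-2\sqrt{Ns})\ge cL$. Then $s=cL/N+O(\sqrt L)$, so Lemma 4 applies for large $L$, and $V(L,cL)\ge V(L,N(s-\Delta))$. Each binomial probability in the lemma is at least $(L+1)^{-1}e^{-L\,d(j/L,\,1/N)}$. Since $j/L\to c/N$ uniformly over $|j-s|\le\Delta$, the claim follows. $\square$

## References

[1] C. Allenberg, P. Auer, L. Györfi, and Gy. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In *ALT 2006, LNAI 4264*, pages 229–243, 2006.

[2] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

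[4] P. Auer and Gy. Ottucsák. Bound on high probability regret in loss-bandit game. Manuscript.

[5] F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[6] M. Chen and X. Zhang. Scale-free adversarial reinforcement learning. arXiv:2403.00930, 2024.

[7] A. Cutkosky. Artificial constraints and hints for unbounded online learning. In *COLT*, 2019.

[8] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

[9] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[11] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

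[12] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

[13] T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. In *COLT*, 2018. Full version: arXiv:1711.03639.

[14] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[15] D. Simchi-Levi, Z. Zheng, and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

[16] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $y_t=\min\{\ell_{I_t,t},M_{t-1}\}$ and $Y_t=y_1+\dots+y_t$. Since $\ell_{I_t,t}-y_t=M_t-M_{t-1}$,
$$\widehat L_t=Y_t+M_t\qquad\text{and}\qquad Y_t\le Y_{t-1}+M_{t-1}=\widehat L_{t-1}. \tag{4}$$
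If $M_{n-1}=0$, then $\widehat L_n=M_n\le D_n$. Otherwise let $t_0$ be the first round with $M_{t_0-1}>0$. Before this round all $y_t$ and all estimates are zero. From this round on $\eta_t$ is nonincreasing.

For $S\in\mathbb R^N$ define
$$\Phi_\eta(S)=\min_w\left(\sum_iw_iS_i+\frac2\eta\Bigl(\sqrt N-\sum_i\sqrt{w_i}\Bigr)\right),$$
where $w$ ranges over probability vectors. We have $\sum_i\sqrt{w_i}\le\sqrt N$, with equality for the uniform vector. Hence $\Phi_\eta(0)=0$, and $\Phi_\eta(S)$ is nonincreasing in $\eta$. Taking a unit vector for $w$ gives $\Phi_\eta(S)\le S_i+2(\sqrt N-1)/\eta$.

For $u<\min_iS_i$ we have
$$w_i(S_i-u)-\frac2\eta\sqrt{w_i}\ge-\frac1{\eta^2(S_i-u)},$$
with equality at $w_i=\eta^{-2}(S_i-u)^{-2}$. Therefore
$$\Phi_\eta(S)\ge\frac{2\sqrt N}\eta+u-\sum_i\frac1{\eta^2(S_i-u)}, \tag{5}$$
with equality when these $w_i$ sum to one.

Fix $t_0\le t\le n$. Write $L'_t=(L'_{1,t},\dots,L'_{N,t})$, $j=I_t$ and $z=L'_{j,t-1}-u_t=1/(\eta_t\sqrt{w_{j,t}})$. Apply (5) with $\eta=\eta_t$ and $u=u_t$, as an equality for $L'_{t-1}$ and as an inequality for $L'_t$. This gives
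$$\Phi_{\eta_t}(L'_t)-\Phi_{\eta_t}(L'_{t-1})\ge\frac1{\eta_t^2}\left(\frac1z-\frac1{z+y_t/p_{j,t}}\right)=\frac{y_tw_{j,t}}{p_{j,t}+y_t\eta_t\sqrt{w_{j,t}}}.$$
Since $\sum_iv_{i,t}\ge1+\kappa_t\sqrt N-\kappa_t\sum_i\sqrt{w_{i,t}}\ge1$, we have $0<p_{j,t}\le v_{j,t}$. Also $y_t\eta_t\le\kappa_t$. So the last denominator is at most $v_{j,t}+\kappa_t\sqrt{w_{j,t}}=(1+\kappa_t\sqrt N)w_{j,t}$, and
$$\Phi_{\eta_t}(L'_t)-\Phi_{\eta_t}(L'_{t-1})\ge\frac{y_t}{1+\kappa_t\sqrt N}\ge y_t-\sqrt N\kappa_ty_t.$$

By (4), $\kappa_t=\sqrt{M_{t-1}/\widehat L_{t-1}}\le\sqrt{M_n/Y_t}$ whenever $y_t>0$. Moreover $y_t/\sqrt{Y_t}\le2(\sqrt{Y_t}-\sqrt{Y_{t-1}})$. Summing over $t$ and using the monotonicity in $\eta$, we obtain
$$Y_n-2\sqrt{NM_nY_n}\le\Phi_{\eta_n}(L'_n)\le L'_{i,n}+2(\sqrt N-1)\sqrt{M_n\widehat L_n}.$$
The lemma follows from $\widehat L_n=Y_n+M_n$, $Y_n\le\widehat L_n$ and $M_n\le\sqrt{M_n\widehat L_n}$. $\square$

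### 6.2 Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given the past and the losses of round $t$. Write $s=\ell_{i,t}/B\in[0,1]$, $p=p_{i,t}$ and $q=\tilde p_{i,t}$. If $q>0$, the assumption $g_{\rho,\tau}(q)\le p$ says that $1-q+qe^{1/(\tau p)}\le e^{\rho/\tau}$. By the concavity of $x\mapsto x^s$,
$$\mathbb E_te^{\ell'_{i,t}/(\tau B)}\le1-q+qe^{s/(\tau p)}\le\left(1-q+qe^{1/(\tau p)}\right)^s\le e^{\rho\ell_{i,t}/(\tau B)}.$$
If $q=0$, then $\ell'_{i,t}=0$ and the same conclusion holds.

Thus $\exp\bigl((L'_{i,t}-\rho L_{i,t})/(\tau B)\bigr)$ is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. $\square$

### 6.3 Proof of Lemma 3

We use a change of measure on one action, in the manner of Lai and Robbins [10], but we also change the losses that the algorithm does not see.

Let $X=\max_jx_j$ and $0<\varepsilon\le1/(2X)$. Let $P_0$ be the law of the $n$-round game in the Bernoulli environment with means $\varepsilon x_j$. Let $q_j^{(n)}$ be the expected fraction of rounds in which $j$ is chosen under $P_0$. Pass to a subsequence along which $q^{(n)}$ converges to some $q$, and put $Z=\sum_jq_jx_j>0$. Then $\mathbb E_{P_0}\widehat L_n/n\to\varepsilon Z$.

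Fix $i$, and write $\rho,\tau,x$ for $\rho_i,\tau_i,x_i$. If $\tau=\infty$, the assumption applied to $P_0$ gives $Z\le\rho x=x\psi_i(q_i)$.

Now let $\tau<\infty$. For $0<y\le z\le x$ consider two more laws of the game, which include the unseen losses.

- $P$ is the law in the Bernoulli environment in which the mean of action $i$ is changed to $\varepsilon z$.
- Under $Q$, in each round the algorithm first draws $I_t$, and then independent Bernoulli losses are drawn. Action $j\ne i$ has mean $\varepsilon x_j$. Action $i$ has mean $\varepsilon x$ if $I_t=i$, and mean $\varepsilon y$ otherwise.

The actions and the observed losses have the same law under $Q$ as under $P_0$. Hence $\mathbb E_Q\widehat L_n/n\to\varepsilon Z$ and $\mathbb E_QL_{i,n}/n\to\varepsilon(q_ix+(1-q_i)y)$. By the chain rule for relative entropy,
$$\frac1n\mathrm{KL}(Q\|P)\to q_i\,d(\varepsilon x,\varepsilon z)+(1-q_i)\,d(\varepsilon y,\varepsilon z).$$

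Let $r_n$ be the remainder for the environment of $P$, and put $U=(\widehat L_n-\rho L_{i,n}-r_n)/\tau$. By assumption $P(U>s)\le e^{-s}$ for all $s>0$, so $\mathbb E_Pe^{\theta U}\le1/(1-\theta)$ for $0<\theta<1$. The Donsker–Varadhan inequality gives
$$\theta\,\mathbb E_QU\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{\theta U}\le\mathrm{KL}(Q\|P)+\ln\frac1{1-\theta}.$$
Divide by $n$, take the limit along the subsequence, and let $\theta\uparrow1$. We obtain
$$Z\le\rho\bigl(q_ix+(1-q_i)y\bigr)+\frac\tau\varepsilon\Bigl(q_i\,d(\varepsilon x,\varepsilon z)+(1-q_i)\,d(\varepsilon y,\varepsilon z)\Bigr). \tag{6}$$
If $q_i=0$, then letting $y=z\downarrow0$ contradicts $Z>0$. So $q_i>0$, and we may take
$$z=\frac{q_ix}{1-(1-q_i)e^{-\rho/\tau}},\qquad y=ze^{-\rho/\tau}.$$
These satisfy $0<y\le z\le x$ and $q_ix+(1-q_i)y=z$.

From $\ln(1+s)\le s$ we get, for $0<a\le X$,
$$d(\varepsilon a,\varepsilon z)\le\varepsilon a\ln\frac az+\varepsilon(z-a)+\frac{\varepsilon^2(z-a)^2}{1-\varepsilon z},$$
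and the last term is at most $2\varepsilon^2X^2$. Insert this in (6) with $a=x$ and $a=y$. The terms $\varepsilon(z-a)$ cancel, and $\tau\ln(y/z)=-\rho$. What remains is
$$Z\le q_ix\left(\rho+\tau\ln\frac xz\right)+2\tau\varepsilon X^2=x\psi_i(q_i)+2\tau\varepsilon X^2.$$

The vector $q$ depends on $\varepsilon$ but not on $i$. Let $\varepsilon\to0$ along a sequence for which $q$ converges. Since each $\psi_i$ is continuous on $[0,1]$, the limit has the required property. $\square$

### 6.4 Proof of Lemma 4

Let $k>L$ and $n=Nk$, and fix an algorithm. Let $P_0$ be the law of the game in the Bernoulli environment with all means equal to $s/k$. Some action is always chosen at most $k$ times. So there is an action $i$ for which this happens with $P_0$-probability at least $1/N$. Let $F$ be the event that $i$ is chosen at most $k$ times and $\widehat L_n\ge N(s-\Delta)$.

We mark rounds in their order. Round $t$ is marked if fewer than $k$ earlier rounds are marked and, in addition, either $I_t=i$ or all of the rounds $t,\dots,n$ are needed to reach $k$ marks. Exactly $k$ rounds get marked, and they include every choice of $i$ up to the $k$-th.

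The mark of a round does not depend on the losses of that round. We can therefore generate $P_0$ by reading the losses of $i$ from two independent lists of independent Bernoulli variables. The first list has length $k$ and serves the marked rounds. The second has length $n-k$ and serves the others. Let $S$ and $S'$ be their sums. Before choosing $i$ for the $(k+1)$-st time the algorithm sees nothing from the second list. Hence $S'$ is independent of the pair $(\mathbb I_F,S)$.

Under $P_0$ the variables $\widehat L_n$ and $S$ are binomial, with means $Ns$ and $s$. By Chebyshev's inequality,
$$P_0\bigl(F,\ |S-s|\le\Delta\bigr)\ge\frac1N-\frac{Ns}{N^2\Delta^2}-\frac s{\Delta^2}\ge\frac1{2N}. \tag{7}$$

Let $P_1$ be $P_0$ conditioned on $L_{i,n}=S+S'=L$. For $0\le j\le L$, independence gives
$$P_1(F,\ S=j)=P_0(F,\ S=j)\,\frac{P_0(S'=L-j)}{P_0(S+S'=L)}\ge P_0(F,\ S=j)\,h_k(j),$$
where
$$h_k(j)=P_0(S=j\mid S+S'=L)=\binom kj\binom{n-k}{L-j}\Big/\binom nL.$$
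Together with (7) this yields $P_1(F)\ge\frac1{2N}\min_{|j-s|\le\Delta}h_k(j)$.

The conditioning concerns only the table of losses, which is independent of the randomness of the algorithm. So $P_1$ is a mixture of games with fixed loss sequences having $L_{i,n}=L$, and for one of them $F$ has probability at least $P_1(F)$. Since the algorithm was arbitrary,
$$V\bigl(L,N(s-\Delta)\bigr)\ge\frac1{2N}\min_{|j-s|\le\Delta}h_k(j).$$
As $k\to\infty$, $h_k(j)$ tends to $\binom LjN^{-j}(1-1/N)^{L-j}$, which completes the proof. $\square$
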